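# The Satisfiable Region of Random $k$-SAT with Prescribed Literal Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random $k$-SAT formulas, $k\ge3$, in which a proportion $d_{p,q}$ of the variables have $p$ positive and $q$ negative occurrences. We characterize the phase boundary among all distributions $d$ of finite variance. There is a compact family of weights $w(p,q)$, defined variationally and depending only on $k$, with the following property. The formula is satisfiable with high probability if, for every $w$, the mean weight of a variable is below the ratio of clauses to variables. It is unsatisfiable with high probability if, for some $w$, the mean weight is above that ratio. The satisfiable distributions therefore form a convex set, up to its boundary. We also solve the associated extremal problem: among distributions of finite variance with fair signs, the almost regular one is the only one to reach the largest satisfiable ratio.

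## 1 Introduction

A random $k$-CNF formula passes abruptly from satisfiable to unsatisfiable as the ratio $c$ of clauses to variables grows. Where this happens depends on how the occurrences are shared among the literals. For 3-SAT the transition is near 4.27 when literals are drawn independently, and near 3.5 in experiments where they all occur equally often [5].

The model with independent literals is now well understood. Friedgut [13] showed that its transition is sharp, and Ding, Sly and Sun [11] located it for large $k$. For every $k\ge3$, Carenini [7] proved that a limiting threshold exists. Panchenko [15] identified it through the Mézard–Parisi formula, and Achlioptas and Vorobyev [1] proved that it is the survey propagation value, $4.2667\ldots$ for $k=3$.

Boufkhad and Hugel [6] placed the standard and the balanced models in one framework, parametrized by the proportion $d_{p,q}$ of variables with $p$ positive and $q$ negative occurrences. They bounded the thresholds of four models from above by counting selected solutions. Their framework raises two questions. Which distributions $d$ give satisfiable formulas? Which distribution withstands the most clauses?

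For $k=2$, Cooper, Frieze and Sorkin [10] answered the first question under a bound on the largest degree: one compares $\sum pq\,d_{p,q}$ with $c$. For $k\ge3$ there are first moment and interpolation bounds [5,6,12], second moment results for large $k$ [8] and heuristic comparisons [17]. We know of no published general criterion.

We give such a criterion for every $k\ge3$ and every $d$ of finite variance (Theorem 1). The single weight $pq$ is replaced by a compact family of weights, and only the distributions on the phase boundary are left undecided. We have no closed form for this family, but we find enough structure in it to optimize over $d$. With fair signs, the almost regular distribution is the unique most satisfiable one (Theorem 2). With given degrees, balanced signs are the least satisfiable (Theorem 3).

Our variational formula follows the scheme of Aizenman, Sims and Starr [2], used for regular models in [9], and the interpolation method of [3,12,16]. To remove the last violated clauses we use the deletion argument of Carenini [7] and OpenAI [14], in the form given by Panchenko [15]. That argument relies on independent clauses. We adapt it by showing that a subcritical formula tolerates extra independent clauses, and by a switching that makes the neighbors of a variable independent. The extremal results rest on a representation of the differences of a weight as moments of measures on the unit disc.

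In Section 2 we present the models and our tools. In Section 3 we construct the weights and state the results, which we prove in Section 4. Two technical steps are in the appendices.

## 2 Definitions and Notations

Fix $k\ge3$. Throughout, a *distribution* is a probability law $d=(d_{p,q})$ on $\mathbb N^2$ with $0<\sum(p+q)^2d_{p,q}<\infty$. Its *ratio* is $c(d)=\frac1k\sum(p+q)d_{p,q}$.

A *realization* of $d$ gives, for infinitely many $n$, a type $(p_v,q_v)$ to each of $n$ variables $v$. We require that:

1. the degrees $D_v=p_v+q_v$ add up to a multiple $km$ of $k$;
2. the proportion of each type $(p,q)$ tends to $d_{p,q}$;
3. $\frac1n\sum D_v^2$ tends to $\sum(p+q)^2d_{p,q}$.

Then $m/n\to c(d)$, and the squared degrees are uniformly integrable.

A *configuration* $\Phi$ places the $km$ labelled occurrences uniformly at random in the $km$ bins of $m$ clauses. It is *legal* if no clause contains a variable twice. By the usual method of moments, the number of such repetitions is asymptotically Poisson with finite mean. So $\Phi$ is legal with probability bounded away from 0. The *random formula* is $\Phi$ conditioned on being legal.

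Let $V(\Phi)$ be the least number of clauses violated by an assignment. Exchanging two occurrences changes $V$ by at most 2, so Azuma's inequality gives $V=\mathrm EV+o(n)$ with high probability (w.h.p.).

We call $d$ *satisfiable* if, for every realization, the random formula is satisfiable w.h.p. We call it *unsatisfiable* if there is $\delta>0$ such that, for every realization, $V\ge\delta n$ w.h.p.

### 2.1 Overview of Models

A distribution has *fair signs* if, given $p+q=s$, the number $p$ is binomial $(s,1/2)$. The four models of [6] have mean degree $x=kc$.

- **Standard:** the degree is Poisson and signs are fair.
- **Balanced signs:** the degree is Poisson and $|p-q|\le1$.
- **Balanced occurrences:** the degree is $\lfloor x\rfloor$ or $\lfloor x\rfloor+1$, and signs are fair. We also call this distribution *almost regular*.
- **Balanced signs and occurrences:** $p=q\in\{\lfloor x/2\rfloor,\lfloor x/2\rfloor+1\}$.

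### 2.2 Gadgets and Environments

A *gadget* $\tau$ with $|\tau|=s$ *slots* is a nonempty set of truth patterns in $\{0,1\}^s$. A variable of type $(p,q)$ is the gadget $\{1^p0^q,\,0^p1^q\}$.

A *system* $S$ consists of a finite nonempty set of states, an integer function $H$ on the states, and a probability law on sets of states. A set drawn from this law is called a *literal*, and its elements are the states in which the literal is false. A *$j$-clause* is the intersection of $j$ independent literals, and its elements are the states that violate it. A *short clause* is a $(k-1)$-clause. We write $\min S$ for the minimum of $H$.

There are two kinds of *operations* on a system.

- Adding a $k$-clause $C$ replaces $H$ by $H+\mathbf 1_C$.
- Adding a gadget $\tau$ draws independent short clauses $C_1,\dots,C_{|\tau|}$ and replaces $H(\sigma)$ by
$$H(\sigma)+\min_{y\in\tau}\#\{i:\ y_i=0,\ \sigma\in C_i\}.$$

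Adding the gadget $\{0\}$ amounts to adding a short clause. Operations add independent functions to $H$, so they commute.

Let $\phi(S)$ be the probability that a literal is false in all minimizers of $H$. A $j$-clause raises the minimum, by one, with probability $\phi^j$. We put $\theta=\phi^{k-1}$.

An *environment* is a sequence of random systems $S_K$ such that each fixed operation changes the law of $S_K$ by $o(1)$ in total variation, as $K\to\infty$. We write $\mathbb E$ for the limit of expectations along a fixed nonprincipal ultrafilter. The environment is *fair* if, in every state, a literal is false with probability at most $1/2$.

The *cost* of an operation is $\mathbb E$ of the resulting increase in the minimum. By invariance, the cost of a finite list of operations is the sum of their costs. We denote by $\kappa=\mathbb E\phi^k$ the cost of a $k$-clause, by $M_\tau$ that of a gadget, and by $M(p,q)$ that of a variable. Since $0\le M_\tau\le|\tau|\,\mathbb E\theta$, all costs vanish when $\kappa=0$.

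## 3 Weighting of Variables

### 3.1 Construction of the Weights

The *weight* of an environment with $\kappa>0$ is the function
$$w(p,q)=\frac{M(p,q)}{(k-1)\kappa}.$$
Let $\mathcal W$ be the pointwise closure of the set of these functions. Define $\mathcal W^f\subseteq\mathcal W$ in the same way from fair environments.

For example, take a single state, with $H$ uniform on $\{1,\dots,K\}$, and let a literal be false with probability $\phi$. Then
$$w(p,q)=\frac{\mathrm E\min\big(\mathrm{Bin}(p,\phi^{k-1}),\mathrm{Bin}(q,\phi^{k-1})\big)}{(k-1)\phi^k},\tag{1}$$
with independent binomials. For $k=2$ and $\phi\to0$, this expression tends to the weight $pq$ of [10].

**Lemma 1.** *Every $w\in\mathcal W$ has the following properties.*

1. *It is symmetric, and $0\le w(p,q)\le pq\,w(1,1)\le pq/(k-1)$.*
2. *The difference $w(p+1,q)-w(p,q)$ is nonincreasing in $p$ and nondecreasing in $q$.*
3. *$w(2,1)\le2w(1,1)-w(1,1)^3$.*

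*Moreover, if each slot of $\tau$ is true in some pattern, then $M_\tau\le|\tau|^2\kappa$ in every environment.*

*Proof.* The three properties are closed, so we may work in an environment. For $\ell\in\mathbb Z$ let $a(S,\ell)=\mathbf 1\{\min S>\ell\}$. Let $P$ be the operator that averages over the addition of a short clause, and put
$$b=Pa-a=\theta\,\mathbf 1\{\ell=\min S\}.$$
If $u(S,\ell)$ is bounded and vanishes once $|\ell-\min S|$ exceeds a constant, set $\langle u\rangle=\mathbb E\sum_\ell u(S,\ell)$. Invariance gives $\langle Pu\rangle=\langle u\rangle$.

After a variable is added, the minimum exceeds $\ell$ exactly when it does so for both values of the variable. The two values involve independent short clauses. Hence
$$M(p,q)=\big\langle(P^pa-a)(P^qa-a)\big\rangle=\sum_{i<p,\ j<q}g_{ij},\qquad g_{ij}=\langle P^ib\cdot P^jb\rangle\ge0.\tag{2}$$
We have $\langle(P^ib)^2\rangle\le\langle P^i(b^2)\rangle=g_{00}$. Therefore $g_{ij}\le g_{00}=\mathbb E\theta^2\le\kappa$. This gives property 1, and $g_{ij}\ge0$ gives the monotonicity in $q$.

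Since $P^pb$ vanishes where $a=1$, we have $M(p+1,q)-M(p,q)=\langle P^pb\cdot P^qa\rangle$. Adding a clause cannot decrease $P^qa$, so
$$\langle P^pb\cdot P^qa\rangle=\langle P(P^pb\cdot P^qa)\rangle\ge\langle P^{p+1}b\cdot P^qa\rangle.$$
This completes property 2.

Next, $2M(1,1)-M(2,1)=\frac12\langle P(b^2)-2b\,Pb+b^2\rangle$. The function inside the bracket is the mean square change of $b$. At $\ell=\min S$, the value of $b$ falls from $\theta$ to 0 with probability $\theta$. So the right side is at least $\frac12\mathbb E\theta^3$. Hölder's inequality gives $g_{00}^3\le(\mathbb E\theta^{3/2})^2\,\mathbb E\theta^3\le\kappa^2\,\mathbb E\theta^3$, and property 3 follows.

Finally, let $X(I)$ be the minimum after adding the short clauses $C_i$, $i\in I$. Put $Y_s=\min_{i\le s}X(\{1,\dots,s\}\setminus\{i\})$, so that $M_\tau\le\mathbb E(Y_{|\tau|}-Y_1)$. We have $Y_{s+1}\le Y_s+1$. Equality requires an $i\le s$ such that each of $C_i$ and $C_{s+1}$ alone raises $X(\{1,\dots,s\}\setminus\{i\})$. For a given $i$ this has limiting probability $\mathbb E\theta^2$. Thus $\mathbb E(Y_{s+1}-Y_s)\le s\kappa$, and we sum over $s$. ∎

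By property 1, $\mathcal W$ and $\mathcal W^f$ are compact, and $d\cdot w=\sum d_{p,q}w(p,q)$ is continuous in $w$.

### 3.2 Weights as Moments

Given $w\in\mathcal W$, define a linear form on polynomials in $\lambda$ and $\bar\lambda$ by $\mathcal L(\lambda^p\bar\lambda^q)=w(p,q)$.

**Lemma 2.** *If a polynomial $Q(\lambda,\bar\lambda)$ vanishes at $\lambda=1$, there is a finite positive measure $\mu_Q$ on the closed unit disc such that $\mathcal L(|Q|^2R)=\int R\,d\mu_Q$ for all polynomials $R$.*

*Proof.* We first show that $\mathcal L(|Q|^2)\ge0$, and may again work in an environment. Write $Q=\sum_{i,j\le g}\alpha_{ij}\lambda^i\bar\lambda^j$, so that $\sum\alpha_{ij}=0$.

For $1\le u\le J$ draw independent short clauses $C^u_1,\dots,C^u_g$ and $B^u_1,\dots,B^u_g$. Form $S^u_{ij}$ by adding to $S$ the clauses $C^u_1,\dots,C^u_i$, and all the $B$-clauses of all groups except $B^u_1,\dots,B^u_j$. Put
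$$\xi_u(\ell)=\sum\alpha_{ij}\,a(S^u_{ij},\ell).$$
This vanishes for all but at most $2g$ values of $\ell$. So $\mathbb E\sum_\ell|\xi_u|^2\le A$, with $A$ independent of $J$.

For $u\ne u'$, the systems $S^u_{ij}$ and $S^{u'}_{i'j'}$ share $Jg-j-j'$ added clauses. They have respectively $i+j'$ and $i'+j$ further ones. By invariance,
$$\mathbb E\sum_{\ell\ge\min S}a(S^u_{ij},\ell)\,a(S^{u'}_{i'j'},\ell)=(Jg-j-j')\,\mathbb E\theta+M(i+j',i'+j).$$
Multiply by $\alpha_{ij}\bar\alpha_{i'j'}$ and sum. The first term on the right disappears because $\sum\alpha_{ij}=0$. Therefore
$$0\le\mathbb E\sum_\ell\Big|\sum_u\xi_u\Big|^2\le JA+J(J-1)(k-1)\kappa\,\mathcal L(|Q|^2),$$
and we let $J\to\infty$.

The rest is a classical argument (see [4]). By what precedes, $(R,R')=\mathcal L(|Q|^2R\bar R')$ is a semi-inner product. The numbers $u_j=\|\lambda^jR\|^2$ satisfy $u_j=(\lambda^j\bar\lambda R,\lambda^{j-1}R)$, so $u_j^2\le u_{j-1}u_{j+1}$. By Lemma 1 they grow at most polynomially, which forces $u_1\le u_0$. Multiplication by $\lambda$ is thus a contraction. It commutes with its adjoint, which is multiplication by $\bar\lambda$. Take for $\mu_Q$ its spectral measure at the vector 1. ∎

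### 3.3 Summary of Results

The *load* of a distribution is
$$\Lambda(d)=\frac1{c(d)}\max_{w\in\mathcal W}\ \sum_{p,q}d_{p,q}\,w(p,q).$$

**Theorem 1.** *Let $k\ge3$ and let $d$ have finite variance.*

1. *If $\Lambda(d)<1$, then $d$ is satisfiable.*
2. *If $\Lambda(d)>1$, then $d$ is unsatisfiable.*
3. *If $\Lambda(d)=1$, then $d$ is a limit of distributions of load below 1, and also of distributions of load above 1.*

The condition $\Lambda(d)<1$ is a system of linear inequalities in $d$. It therefore defines a convex set.

**Theorem 2.** *For every $k\ge3$ there is a number $c_k^*$ with the following properties. The almost regular distribution of any ratio below $c_k^*$ is satisfiable. Every distribution of finite variance with fair signs and ratio at least $c_k^*$ has load above 1, and so is unsatisfiable, with the sole possible exception of the almost regular distribution of ratio $c_k^*$.*

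**Theorem 3.** *Let $k\ge3$. Balancing the signs of the variables while keeping their degrees does not decrease the load. Among distributions with degrees at most $2h$, for an integer $h\ge1$, the load is largest when all variables have type $(h,h)$.*

For the four models of Section 2.1, taken in the same order, the general results specialize as follows.

**Corollary 1.** *For every $k\ge3$, each model is satisfiable below some ratio and unsatisfiable above it. These ratios $c_{\rm std},c_{\rm s},c_{\rm o},c_{\rm so}$ satisfy $\max(c_{\rm s},c_{\rm so})<c_{\rm std}<c_{\rm o}=c_k^*$.*

With the values from [1] and [6], this gives $4.2667<c_3^*\le4.623$. By Theorem 2, the bound 4.623, obtained in [6] for a single model, holds for all distributions of finite variance with fair signs.

## 4 The Cavity Method

### 4.1 Expression of the Number of Violated Clauses

Let $N$ be a finite family with $N_\tau$ copies of each gadget $\tau$. Order its slots uniformly at random and cut them into as many clauses of length $k$ as possible. Let $E(N)$ be the mean of the least number of violated clauses, over all choices of patterns. Put
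$$e(N)=\sup\ \sum_\tau N_\tau\Big(M_\tau-\frac{k-1}k|\tau|\,\kappa\Big),$$
where the supremum is over environments.

Define $\bar E(N)$ like $E(N)$, but negate each slot independently with probability $1/2$. Define $\bar e(N)$ like $e(N)$, but use only fair environments and average $M_\tau$ over these negations.

**Proposition 1.** *For any sequence of families with $\sum N_\tau|\tau|^2=O(n)$, we have $E(N)=e(N)+o(n)$ and $\bar E(N)\le\bar e(N)+o(n)$.*

*Proof.* A slot can be inserted in a uniform ordering by appending it and making one random transposition. This alters at most two clauses. So adding a gadget $\tau$ to the family changes $E$ and $\bar E$ by $O(|\tau|)$, and the same is clear for $e$ and $\bar e$.

We may therefore discard large gadgets, pass to a subsequence and approximate the proportions by rationals. It then suffices to treat the multiples $jN$ of a fixed family with $km$ slots, as $j\to\infty$.

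*Lower bound.* We show that $E(N)\ge e(N)-O(\sqrt m)$ for any family with $km$ slots. Fix a system $S$. On uniformly chosen distinct slots, build $i$ clauses made of $k$ slots, and $j$ clauses made of one slot and $k-1$ literals of $S$. Add also $l$ $k$-clauses of $S$. Let $F(i,j,l)$ be the mean minimum, over states and patterns, of $H$ plus the number of violated clauses.

Let $\psi$ be the fraction of unused slots that are false in all minimizers. Let $\phi$ be the corresponding probability for a literal. If at least $B=\lceil\sqrt m\rceil$ slots are unused, the three increments of $F$ are
$$\partial_1F=\mathrm E\psi^k+O(1/B),\qquad\partial_2F=\mathrm E\psi\phi^{k-1},\qquad\partial_3F=\mathrm E\phi^k.$$
The arithmetic–geometric mean inequality gives
$$\partial_1F-k\,\partial_2F+(k-1)\,\partial_3F\ge-O(1/B).$$

Let $\tilde F$ be the average of $F$ over shifts in $\{0,\dots,B-1\}^3$. It satisfies the same inequality and differs from $F$ by $O(B)$. Its increments change by $O(1/B)$ between adjacent points. So a step $(1,-k,k-1)$ decreases $\tilde F$ by at most $O(1/B)$. Make $m-3B$ such steps from $(0,k(m-3B),0)$. Enough slots stay unused along the way, and we obtain
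$$F(0,km,0)\le F(m,0,(k-1)m)+O(\sqrt m).$$
The left side is the mean minimum of $S$ after adding all the gadgets. The right side is $E(N)$ plus the mean minimum of $S$ after adding $(k-1)m$ clauses. The error is uniform in $S$, so we can let $S$ run through an environment.

*Upper bound.* List all operations in a sequence. To *perturb* a system at level $K$, apply each of the first $K$ operations an independent number of times, uniform in $\{1,\dots,K\}$. One more application of any of them changes the law by at most $1/K$. Any systems perturbed at levels $K\to\infty$ thus form an environment.

Fix $K$ and an integer $R$. On the slots of $jN$ build only $jm-R$ clauses. This is a system: states are choices of patterns, $H$ counts violated clauses, and a literal is a uniform unused slot. Let $E_j$ be its mean minimum after perturbation. Since $E_j-E(jN)$ is bounded,
$$\limsup_j\,(E_{j+1}-E_j)\ge\limsup_j E(jN)/j.\tag{3}$$

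Let $S^j$ be the same system with $(k-1)m$ fewer clauses. The $j$-th system is obtained from $S^j$ by adding $(k-1)m$ clauses on distinct unused slots.

In the $(j+1)$-th system, the $km$ new slots are used and lie in distinct clauses with probability tending to 1. Conditioning on this changes $E_{j+1}$ by $o(1)$. Indeed, two placements of the new slots are related by at most $km$ transpositions, which change the perturbed minimum by a bounded amount. Under this conditioning, the system is obtained from $S^j$ by adding the gadgets of $N$, with short clauses on distinct unused slots.

In both cases, including the perturbation, the number of slots drawn is bounded in terms of $K$ and $N$. Drawing them independently from the unused slots of $S^j$ causes an error $O_{K,N}(1/R)$. Up to this error and $o(1)$, the quantity $E_{j+1}-E_j$ is therefore a difference of two mean increases in the minimum of the perturbed $S^j$. The first is caused by the gadgets of $N$, and the second by $(k-1)m$ clauses.

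For each $K$ choose $R$ large, and then $j$ large according to (3). The resulting environment shows that $e(N)\ge\limsup E(jN)/j$.

For $\bar E$, take as a literal a uniform unused slot with a fresh fair sign. The same proof produces a fair environment. ∎

### 4.2 Proof of the Criterion

By Lemma 1, $\frac1n\sum_vw(p_v,q_v)\to d\cdot w$ uniformly over $w\in\mathcal W$. If $\Lambda(d)>1$, some environment has $d\cdot w>c(d)$. Proposition 1 then gives
$$\mathrm EV(\Phi)\ge(k-1)\kappa\,\big(d\cdot w-c(d)\big)\,n-o(n).$$
This proves part 2 of Theorem 1.

For part 1, let $\Gamma$ be a list of $\lfloor\varepsilon n\rfloor$ extra clauses, independent of $\Phi$. Their literals are independent. Each consists of a variable chosen with probability $D_v/km$ and a fair sign. The following is proved in Appendix A.

**Proposition 2.** *Let $\varepsilon>0$ be small enough in terms of $d$. If $\mathrm EV(\Phi\wedge\Gamma)=o(n)$, then the random formula is satisfiable w.h.p.*

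Suppose that $d\cdot w\le c(d)-2\delta$ for all $w\in\mathcal W$, with $\delta>0$. We check the hypothesis of Proposition 2. Below, $C$ depends only on $k$ and $d$.

Consider the incidence graph of $\Gamma$, in which a repeated variable counts as a cycle. The mean number of cycles through $j$ clauses is at most
$$\Big(\varepsilon nk^2\sum D_v^2/(km)^2\Big)^j\le(C\varepsilon)^j.$$
For small $\varepsilon$, removing $O(1)$ clauses on average thus leaves a forest.

Each tree of this forest is a gadget. Its slots are the occurrences in $\Phi$ of its variables. Its patterns come from the assignments that satisfy its clauses. Each variable of a tree can take either value: root the tree there, and satisfy each clause through a child. So the last assertion of Lemma 1 applies.

Let $Y$ be the sum of $|\tau|^2$ over the trees that contain a clause. Counting the variables that appear in $\Gamma$, and the paths between two variables, gives
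$$\mathrm EY\le\sum_vD_v^2\min(1,C\varepsilon D_v)+Cn\sum_{j\ge1}(C\varepsilon)^j.$$
By uniform integrability this is at most $\delta n/4$ for small $\varepsilon$. Hence $Y\le\delta n$ with probability at least $3/4$. In that case, for large $n$ and every environment with $\kappa>0$,
$$\sum_\tau N_\tau M_\tau-(k-1)m\kappa\le(k-1)\kappa\Big(\sum_vw(p_v,q_v)+Y-m\Big)\le0.$$

By Proposition 1, $\mathrm E[V(\Phi\wedge\Gamma)\mid\Gamma]=o(n)$ with probability at least $1/2$. This conditional mean changes by at most 1 when a clause of $\Gamma$ is changed, so its variance is $O(n)$. Thus $\mathrm EV(\Phi\wedge\Gamma)=o(n)$, which proves part 1. Part 3 is proved in Section 4.4.

We also need a variant for fair signs.

**Proposition 3.** *If $d$ has fair signs and $d\cdot w<c(d)$ for all $w\in\mathcal W^f$, then $d$ is satisfiable.*

*Proof.* Redraw the signs of all occurrences independently. After renaming variables of equal degree, w.h.p. the types change only on variables that carry $o(n)$ occurrences in all. So $\mathrm EV(\Phi)$ and $\mathrm EV(\Phi\wedge\Gamma)$ change by $o(n)$. With independent signs, the argument above applies with $\bar E$ and $\bar e$, and gives $\mathrm EV(\Phi\wedge\Gamma)=o(n)$. We then apply Proposition 2 to the original realization. ∎

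### 4.3 Maximization of the Satisfiable Ratio

We prove Theorem 2. Put $y=\operatorname{Re}\lambda$ and $z=1-y$. With fair signs, the mean weight of a variable of degree $s$ is $\bar w(s)=\mathcal L(y^s)$. By Lemma 2 its second differences are
$$\omega_i=\bar w(i+2)-2\bar w(i+1)+\bar w(i)=\int y^i\,d\mu_z.\tag{4}$$
Thus $\omega_{2i}\ge0$ and $\omega_{2i}+\omega_{2i+1}\ge0$. The odd terms can be negative, as (1) shows for $\phi=1$. We must rule this out, in the relevant range, for the weight that decides the threshold.

Extend $\bar w$ linearly between integers. The function $F(x)=\max_{w\in\mathcal W^f}\bar w(x)$ is continuous. Lemma 1 gives $\bar w(s)\le s(s-1)/(4(k-1))$, so $F(x)<x/k$ for $0<x\le3$. Whenever $F(x)<x/k$, Proposition 3 shows that the almost regular distribution of mean degree $x$ is satisfiable.

That distribution is unsatisfiable when $x$ exceeds
$$x_0=\frac{k\ln2}{-\ln(1-2^{-k})}.$$
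Indeed, with independent signs the first moment excludes assignments that violate few clauses. The coupling in the proof of Proposition 3 transfers this to prescribed signs.

So the equation $F(x)=x/k$ has a least positive solution $x^*\in(3,x_0]$. Set $c_k^*=x^*/k$. The first assertion of the theorem follows.

Let $w$ attain $F(x^*)$ and let $t=\lfloor x^*\rfloor$. Given an environment and $0<u\le1$, replace each literal by the empty set with probability $1-u$. (A similar thinning is used in [1].) Each operation becomes a mixture of the original operations, so we obtain another environment. It is fair if the original one was. By continuity, $\mathcal W^f$ therefore contains a weight $w_u$ with
$$\bar w_u(s)=u^{-k}\,\mathrm E\,\bar w\big(\mathrm{Bin}(s,u^{k-1})\big)$$
for all integers $s$. The value $\bar w_u(x^*)$ is largest at $u=1$, so its derivative there is nonnegative. Hence some $s\in\{t,\lceil x^*\rceil\}$ satisfies
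$$(k-1)\,s\,\big(\bar w(s)-\bar w(s-1)\big)\ge k\,\bar w(s).\tag{5}$$

The following is proved in Appendix B.

**Lemma 3.** *If a nonzero $w\in\mathcal W^f$ satisfies (5) for an integer $3\le s\le\lceil x_0\rceil$, then $\omega_i>0$ for $0\le i\le s$.*

So $\omega_0,\dots,\omega_t>0$. Grouping each even index with its successor also gives $\omega_t+\dots+\omega_j\ge0$ for all $j\ge t$. Let $f$ be the affine function that agrees with $\bar w$ at $t$ and $t+1$. These inequalities show that $\bar w>f$ at every other nonnegative integer.

In particular $f(0)<0$. Since $f(x^*)=x^*/k$, we get $f(x)>x/k$ for $x>x^*$. A distribution with fair signs and mean degree $x\ge x^*$ therefore satisfies
$$d\cdot w\ge f(x)\ge x/k.$$
Equality throughout requires that $x=x^*$ and that all degrees lie in $\{t,t+1\}$. This proves Theorem 2. ∎

### 4.4 Balanced Distributions

*Proof of Theorem 3.* For $p\ge q\ge1$, Lemma 1 gives
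$$w(p+1,q-1)-w(p,q-1)\le w(q,p)-w(q-1,p).$$
By symmetry this says that $w(p+1,q-1)\le w(p,q)$, which is the first assertion.

The same lemma gives $2w(p+1,p)\le w(p,p)+w(p+1,p+1)$. By Lemma 2 with $Q=1-|\lambda|^2$, the sequence $w(p,p)$ is convex. Hence, for $s=p+q\le2h$,
$$w(p,q)\le w(\lceil s/2\rceil,\lfloor s/2\rfloor)\le\frac s{2h}\,w(h,h).\tag{6}$$
This gives the second assertion. ∎

*Proof of Theorem 1, part 3.* Let $\Lambda(d)=1$. Mixing in a few variables of type $(1,0)$ lowers the load. To raise it, take $w$ with $d\cdot w=c(d)$. Some nonzero type has $w(p,q)\ge(p+q)/k$, so by (6) some $h$ has $w(h,h)\ge2h/k$. The convex sequence $w(p,p)-2p/k$ is negative at $p=1$, so it is positive at $h+1$. Mixing in a few variables of type $(h+1,h+1)$ takes the load above 1. ∎

*Proof of Corollary 1.* Balanced occurrences are covered by Theorem 2. In each of the other models, let $F_w(x)$ be the value of $d\cdot w$ at mean degree $x$. We claim that $F_w$ is convex.

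With balanced signs and occurrences, this is the convexity of $w(p,p)$. With Poisson degrees, $F_w''$ is the Poisson average of the second differences of the weight as a function of the degree. In the standard model, (4) gives $F_w''(x)=\int e^{-xz}d\mu_z\ge0$.

For balanced signs put $r=|\lambda|$. The second differences at degrees $2p$ and $2p+1$ are
$$\mathcal L\big(r^{2p}|1-\lambda|^2\big)\quad\text{and}\quad\tfrac12\,\mathcal L\big(r^{2p}[(1-r^2)^2-(1+r^2)|1-\lambda|^2]\big).$$
Hence
$$e^xF_w''(x)=\int\Big(\cosh xr-\frac{1+r^2}{2r}\sinh xr\Big)d\mu_{1-\lambda}+\int\frac{\sinh xr}{2r}\,d\mu_{1-r^2}.$$
The measures $|1-\lambda|^2\mu_{1-r^2}$ and $(1-r^2)^2\mu_{1-\lambda}$ have the same moments, so they are equal. As $|1-\lambda|\le1+r$, we get $\mu_{1-r^2}\ge(1-r)^2\mu_{1-\lambda}$. Therefore $e^xF_w''(x)\ge\int e^{-xr}d\mu_{1-\lambda}\ge0$, which proves the claim.

In each of the three models, $\max_wF_w(x)-x/k$ is thus convex. It vanishes at 0 and, by Lemma 1, is negative for small $x>0$. If it is positive at some $x$, it has a unique positive zero, which is smaller than $x$. By Theorem 1 that zero gives the threshold. For the standard model, Theorem 2 gives positivity at $x^*$, so $c_{\rm std}<c_k^*$.

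Now take a maximizing $w$ for the standard model at $c_{\rm std}$. It has $w(1,1)>0$. Balancing signs decreases no weight, and it strictly increases that of type $(2,0)$. So $c_{\rm s}<c_{\rm std}$.

In the standard model $p$ and $q$ are independent. Replace $p$, and then $q$, by a variable with the same mean supported on two consecutive integers. By concavity in each coordinate, $d\cdot w$ does not decrease. The first replacement increases it strictly, because $w(\cdot,1)$ is not affine by property 3 of Lemma 1. Finally, making $p$ and $q$ equal does not decrease it, by property 2. So $c_{\rm so}<c_{\rm std}$. ∎

## 5 Conclusion

Off the phase boundary, satisfiability under a literal degree distribution of finite variance is decided by linear inequalities that depend only on $k$. We do not evaluate the load numerically, and we say nothing about the probability of satisfiability when it equals 1. The bounds of [6] suggest that $c_{\rm s}<c_{\rm so}$, which we have not proved. It would also be interesting to know for which distributions the maximizing weight is the one given by survey propagation, as [1] establishes for the threshold of the standard model.

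# Appendices

## A Removal of the Last Violated Clauses

We prove Proposition 2. The outline and Lemma 4 come from [7,14,15]. The repair in A.1, Section A.2 and the switching in A.4 handle the prescribed degrees.

### A.1 Starred Assignments

Fix $\Delta$. A variable is *light* if $D_v\le\Delta$, and *heavy* otherwise. Put $\eta=\sup_n\frac1n\sum_{v\text{ heavy}}D_v^2$, which tends to 0 as $\Delta\to\infty$.

We allow an assignment to put a *star* on a light variable, which makes both its literals true. Let $t_0=\lfloor\varepsilon n\rfloor$. For a set $\mathcal A$ of assignments, let $\mathcal A_t$ consist of those that satisfy the first $t$ clauses of $\Gamma$, and put
$$T(\mathcal A)=\#\{1\le t\le t_0:\ \mathcal A_t\ne\emptyset\}.$$
Let $T_r$ be this number for the set of assignments that satisfy $\Phi$ with at most $r$ stars. We claim that, for some $r_n=o(n)$,
$$\Pr(T_{r_n}=t_0)\ge1-O(\eta)-o(1).\tag{7}$$

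Call a clause of $\Phi\wedge\Gamma$ heavy if all its variables are heavy. For small $\eta$, any $l$ given heavy occurrences fill $l$ given bins of $\Phi$ with probability at most $(2/km)^l$. The same bound holds in $\Gamma$, if we draw its variables by drawing uniform occurrences. So the mean number of cycles of $j$ heavy clauses is at most $(C\eta)^j$. The mean number of paths of $j$ heavy clauses is at most $Cn(C\eta)^{j-1}$. The heavy clauses therefore form a forest with probability $1-O(\eta)$, and the squared sizes of their components add up to $O(n)$ on average.

Take an assignment that violates $o(n)$ clauses. By the Cauchy–Schwarz inequality, the heavy components that contain a violated clause have total size $o(n)$. Reassign their variables so as to satisfy these components. These variables occur $o(n)$ times in $\Phi\wedge\Gamma$, since the squared degrees in that formula add up to $O(n)$ on average. Now $o(n)$ clauses are violated, and each contains a light variable. Starring one in each proves (7).

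### A.2 Clauses with Two True Literals

There is $\beta>0$ such that $\Phi$ has w.h.p. the following *slack property*. Any assignment that satisfies $\Phi$ with at most $r_n$ stars can be modified so that it still satisfies $\Phi$, and at least $\beta m$ clauses of $\Phi$ have two or more true literals. The modification changes no star and no variable of $\Gamma$.

Let $n'$ be the number of variables of positive degree. We take $\varepsilon$ so small that $k\varepsilon n\le0.05\,n'$.

Suppose that $m\le0.9\,n'$. Flip every variable that has no true occurrence and is absent from $\Gamma$. There are then at least $0.95\,n'\ge1.05\,m$ true occurrences, so any $\beta\le0.05/k$ will do.

Suppose that $m>0.9\,n'$. For a fixed assignment, the truth values of the bins are independent Bernoulli variables of some parameter $\pi$, conditioned on their most likely sum. Also $k\pi(1-\pi)^{k-1}\le4/9$. So the probability that all but at most $\beta m$ clauses have exactly one true literal is at most
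$$(km+1)\binom m{\lfloor\beta m\rfloor}(4/9)^{(1-\beta)m}.$$
There are $2^{n'}e^{o(n)}$ assignments to consider, and $2^{1/0.9}\cdot4/9<1$. For small $\beta$, a union bound shows that w.h.p. no modification is needed.

### A.3 Short Clauses and Full Clauses

A list of clauses *kills* a set of assignments if no member satisfies the whole list.

**Lemma 4** (after [7])**.** *Let all literals be drawn independently from a fixed law. Suppose that $L\ge1$ short clauses kill $\mathcal A$ with probability at least $\xi>0$. Then $u$ clauses of length $k$ fail to kill it with probability at most $2\exp\big(-u\,\xi^{k/(k-1)}/(12L^2)\big)$.*

*Proof.* For a set of assignments, let $\phi$ be the probability that a literal is false in all of them. One short clause kills the set with probability $\phi^{k-1}$. A list of $j+1$ full clauses kills it with probability at least $1-(1-\phi^k)^{j+1}$. If $j\phi\ge1$, then
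$$(1-\phi^k)^{j+1}\le\frac{1-\phi^k}{1+j\phi^k}\le1-\phi^{k-1}.$$
Otherwise $\phi^{k-1}\le j^{-(k-1)}$. So replacing a short clause by $j+1$ full ones loses at most $j^{-(k-1)}$ in killing probability.

Take $j=\lceil(2L/\xi)^{1/(k-1)}\rceil$ and replace the short clauses one at a time, conditioning on the others. A block of $L(j+1)\le6L^2\xi^{-1/(k-1)}$ full clauses then kills $\mathcal A$ with probability at least $\xi/2$. Splitting the $u$ clauses into independent blocks gives the bound. ∎

### A.4 The Switching

Let $\mathcal G$ be the event that $\Phi$ and $\Gamma$ are legal and the slack property holds. Put $\chi=2(k-1)/k$, which lies in $(1,2)$. We show that, for $r<r_n$ and $s\ge1$,
$$\Pr(\mathcal G,\ T_{r+1}-T_r\ge s)\le\frac{C_\Delta\,n}{r+1}\,s^{-\chi}.\tag{8}$$

For a light variable $v$ of positive degree, let $B_v$ be the event that $\mathcal G$ holds, that $T_r+s\le t_0$, and that some assignment $\sigma$ has these properties:

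- it has a star on $v$ and at most $r$ other stars;
- it satisfies $\Phi$ and the first $T_r+s$ clauses of $\Gamma$;
- it gives at least two true literals to at least $\beta m$ clauses of $\Phi$.

On the event in (8), an assignment attaining $T_{r+1}$ has exactly $r+1$ stars, all on variables of positive degree. By the slack property, $B_v$ holds for each of them. It is therefore enough to prove that $\Pr(B_v)\le C_\Delta s^{-\chi}$.

Condition on the places and signs of $v$ in $\Gamma$. We may assume that its $D'$ occurrences there lie in distinct clauses. The other literals of $\Gamma$ are independent with a common law $\pi_v$. This law gives each literal of a variable $v'\ne v$ probability at least $D_{v'}/(2km)$. Put $L=D_v+D'$. Let $\alpha(\mathcal A)$ be the probability that $L$ short clauses drawn from $\pi_v$ kill $\mathcal A$.

Let $\Psi$ be a configuration with the occurrences of $v$ in distinct clauses. Let $\mathcal B=\mathcal B(\Psi)$ be the set of assignments that have a star on $v$ and at most $r$ other stars, satisfy $\Psi$, and make *all* literals true in the clauses of $\Psi$ containing $v$. The sets $\mathcal B_t$ and the number $T=T(\mathcal B)$ do not depend on the clauses of $\Gamma$ that contain $v$.

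Suppose that $B_v$ holds. Let $h_1,\dots,h_J$, with $J=(k-1)D_v$, be the other occurrences in the clauses of $\Phi$ containing $v$. Choose occurrences $h'_1,\dots,h'_J$ in distinct clauses without $v$, each true under $\sigma$ and in a clause with a second true literal. For large $n$ there are at least $(\beta m/2)^J$ choices. Exchange each $h_i$ with $h'_i$, and call the result $\Psi$.

Then $\sigma\in\mathcal B(\Psi)$, so $T\ge T_r+s$. Every member of $\mathcal B(\Psi)$ satisfies $\Phi$, because it has a star on $v$ and makes all the $h'_i$ true.

Delete $v$ from the clauses of $\Phi\wedge\Gamma$ that contain it. This gives two lists of at most $L$ short clauses, one for each sign of $v$. *Both lists kill $\mathcal B_{T-s+1}$.* Otherwise we could replace the star on $v$ by a truth value and obtain $T_r\ge T-s+1$.

The pair $(\Psi,(h_1,\dots,h_J))$ determines $\Phi$ and the choice of the $h_i'$. We bound the number of such pairs by summing over all $\Psi$ and all $J$-tuples of occurrences of variables other than $v$. The sum over tuples is at most $(2km)^J$ times the average over independent literals of law $\pi_v$. Under that average the two lists are independent of each other and of $\mathcal B_{T-s+1}$. Hence
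$$\Pr(B_v)\le(4k/\beta)^J\,\max_\Psi\ \mathrm E\big[\alpha(\mathcal B_{T-s+1})^2;\ T\ge s\big],\tag{9}$$
where both sides are conditional on the places and signs of $v$ in $\Gamma$.

Fix $\Psi$ and suppose that $s\ge2(D'+1)$. Consider the stopping time at which $\alpha(\mathcal B_t)$ first reaches $\xi$. If $\alpha(\mathcal B_{T-s+1})\ge\xi$, the set present at that time survives the next $s-1$ clauses. At least $s/2$ of these avoid $v$. By Lemma 4, the expectation in (9) is at most
$$\int_0^14\xi\exp\Big(-\frac{s\,\xi^{k/(k-1)}}{24L^2}\Big)\,d\xi\le CL^4s^{-\chi}.$$
The last bound is trivial when $s<2(D'+1)$. Since $D'$ is binomial with bounded mean, averaging over it proves (8).

Summing (8) over $s$, with each term capped at 1, gives $\mathrm E[T_{r+1}-T_r;\mathcal G]\le C'_\Delta(n/(r+1))^{1/\chi}$. Summing over $r<r_n$ gives
$$\mathrm E[T_{r_n}-T_0;\ \mathcal G]\le C''_\Delta\,n\,(r_n/n)^{1-1/\chi}=o(n).$$
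If $\Phi$ is unsatisfiable, then $T_0=0$. By (7) and Markov's inequality, the probability that $\Phi$ and $\Gamma$ are legal and $\Phi$ is unsatisfiable is $O(\eta)+o(1)$. As $\Delta$ is arbitrary, it tends to 0. The two legality events are independent and have probabilities bounded away from 0. This proves Proposition 2. ∎

## B Inspection of Fair Weights

We prove Lemma 3. The measure $\mu_z$ has mass $\mathcal L(z^2)=w(1,1)/2>0$. In this appendix $\mathrm E$ is the expectation under its normalization. We must show that $\mathrm Ey^i>0$ for $0\le i\le s$. Put $\theta_0=2^{1-k}$.

### B.1 Two Moment Bounds

**Lemma 5.** *For every nonzero $w\in\mathcal W^f$, we have $\mathrm Ez\le\frac32\theta_0$ and $\mathrm Ez^4\le96\,\theta_0^4$.*

*Proof.* Both are linear inequalities in $w$, so we may work in a fair environment. We use the notation of Lemma 1. Each state violates a short clause with probability at most $\theta_0$.

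A short clause leaves the minimum unchanged with probability at least $1-\theta_0$, and in that case $\theta$ does not decrease. So $Pb\ge(1-\theta_0)b$ and $g_{10}\ge(1-\theta_0)g_{00}$. Therefore
$$\mathcal L(z^3)=\tfrac34\big(2w(1,1)-w(2,1)\big)\le\tfrac34\theta_0\,w(1,1),$$
which is the first bound.

Fix $S$ and $\ell$, and draw short clauses $C_1,C_2,C_3$. Call a set of indices *alive* if the minimum is at most $\ell$ after adding its clauses, and *dead* otherwise. An alive set has a *witness*: a state of energy at most $\ell$, chosen as a function of those clauses. The set stays alive when we add a clause that the witness satisfies.

The probability that $\{1,\dots,j\}$ is a minimal dead set is at most $j!\,\theta_0^j$. Indeed, in that case the indices can be ordered so that each clause is violated by the witness of the preceding ones.

We have $(P-1)^2a=G-b^2$, where
$$G=\Pr(\{1\},\{2\}\text{ alive},\ \{1,2\}\text{ dead})\le2\theta_0^2,\qquad b^2=\Pr(\emptyset\text{ alive},\ \{1\},\{2\}\text{ dead})\le\theta_0^2.$$
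Since $(P-1)^2a=Pb-b$, invariance gives $\langle G\rangle=\langle b^2\rangle=g_{00}$. We claim that
$$-2\theta_0G\le PG-G\le6\theta_0^3,\qquad-\theta_0b^2\le P(b^2)-b^2\le4\theta_0^3.\tag{10}$$
The lower bounds hold because adding $C_3$ preserves each event if its witnesses satisfy $C_3$. The first event is created by $C_3$ only if $\{1,2,3\}$ is minimal dead. The second is created only if, up to exchanging 1 and 2, the set $\{1,3\}$ is minimal dead and the witness of $\{3\}$ violates $C_2$. This proves (10).

Both $PG-G$ and $P(b^2)-b^2$ have bracket zero. For each of them, the bracket of the absolute value is thus twice that of the negative part. So (10) gives
$$\langle|(P-1)^3a|\rangle\le6\theta_0\,g_{00},\qquad|(P-1)^3a|\le8\theta_0^3.$$
By (2), it follows that $\mathcal L(|1-\lambda|^6)\le48\,\theta_0^4\,w(1,1)$. Finally, $|1-\lambda|^6-z^6=(z^2+(\operatorname{Im}\lambda)^2)^3-z^6$ is a sum of squares of real polynomials that vanish at 1. Lemma 2 gives $\mathcal L(z^6)\le\mathcal L(|1-\lambda|^6)$, and the second bound follows. ∎

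### B.2 Positivity of the Second Differences

Put $\gamma=1-\frac32\theta_0$, $\epsilon=6\theta_0^4$ and $y_+=\max(y,0)$. Lemma 5 gives $\mathrm Ey\ge\gamma>0$.

For $y<0$ we have $|y|\le(z/2)^2$. So for $i\ge2$, negative values of $y$ contribute at least $-\mathrm Ez^4/16\ge-\epsilon$ to $\mathrm Ey^i$. It therefore suffices to prove that $\mathrm Ey_+^s>\epsilon$.

Suppose that $\mathrm Ey_+^s\le\epsilon$, and put $\rho=\epsilon^{1/s}$ and $\nu=s/k$. Jensen's inequality gives
$$\gamma^i\le\mathrm Ey_+^i\le\rho^i\qquad(0\le i\le s),\tag{11}$$
with the convention $y_+^0=1$. In particular $\gamma\le\rho$. For $k=3$ this forces $s\ge8$. For $k\ge4$ we have $\rho\ge13/16$ and $\rho^\nu=96^{1/k}/16<1/5$, so $\nu>7$.

By (4), and since $\bar w(0)=\bar w(1)=0$, condition (5) reads $\mathrm EK(y)\ge0$, where
$$K(y)=\sum_{j=1}^{s-1}(j-\nu)y^{j-1}=\frac1{z^2}-\frac\nu z-\frac{y^{s-1}\big(y+(s-\nu)z\big)}{z^2}.$$
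For $y<0$ we have $1<z\le2$, and
$$K(y)-K(0)\le\frac{\nu|y|}z+\frac{s|y|^3}z\le\frac{sz}{12}+\frac{sz^5}{64}\le\frac{sz^4}8.$$
Hence $0\le\mathrm EK(y_+)+2\epsilon s$. With (11), this gives
$$A_-\le A_++2\epsilon s,\qquad A_-=\sum_{1\le j<\nu}(\nu-j)\gamma^{j-1},\quad A_+=\sum_{\nu<j<s}(j-\nu)\rho^{j-1}.\tag{12}$$
We show that (12) is false.

*Case $k=3$.* Here $\gamma=5/8$, $\epsilon=3/128$ and $8\le s\le\lceil x_0\rceil=16$. Evaluating the sums gives the following bounds.

| $s$ | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|
| $A_-$ is at least | 2.0 | 2.6 | 3.2 | 3.9 | 4.6 | 5.3 | 6.1 | 6.9 | 7.7 |
| $A_++2\epsilon s$ is at most | 1.8 | 2.1 | 2.5 | 2.9 | 3.3 | 3.8 | 4.3 | 4.8 | 5.3 |

*Case $k\ge4$.* Using $(1-\rho)^2\ge\rho\ln^2\rho$, we get
$$A_+\le\frac{\rho^{\nu-1}}{(1-\rho)^2}\le\frac{(16/13)^2}{5\ln^25}\,\nu^2<0.12\,\nu^2.$$
Also $2\epsilon s<0.01\,\nu^2$.

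The coefficients $\nu-j$ in $A_-$ add up to at least $\nu(\nu-1)/2\ge\frac37\nu^2$. The mean of $j-1$ under these coefficients is at most $(\lceil\nu\rceil-2)/3\le(\nu-1)/3$. We have $\nu-1\le x_0/k$ and $\gamma\ge(1-2^{-k})^4$, so $\gamma^{\nu-1}\ge1/16$. Jensen's inequality now gives
$$A_-\ge\tfrac37\,16^{-1/3}\,\nu^2>0.16\,\nu^2.$$

In both cases (12) fails, which proves Lemma 3. ∎
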